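\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\Sinf}{S^{\mathsf{inf.}}}

\title{Incentive-Compatible Ranking for All Influentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a directed acyclic network, an agent may hide her out-edges to look more influential than those she follows. Known mechanisms remove this incentive when one or two agents are selected by progeny. We ask whether all agents can be \emph{ranked} so that nobody moves up by hiding edges. We first give a deterministic ranking with this property in which, for every $k$, the $k$-th agent has at least half of the $k$-th largest progeny. No deterministic mechanism with a positive guarantee at all positions has a better guarantee at any of them. We then give a lottery, which may leave positions vacant, whose ratio exceeds $1/(1+\ln 2)$ at every position. The excess is tiny and decreases with the position. Its source is a fair mechanism for selecting one agent, which disproves the published upper bound of $1/(1+\ln 2)$ for fair mechanisms.
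\end{abstract}

\section{Introduction}
Suppose that a platform publishes a leaderboard of the members of a referral or citation network. Influence is measured by progeny, the number of agents who follow a member directly or indirectly. Different readers use the list differently: one rewards the first agent, another invites the first two, and a third hires the first hundred. An agent who conceals whom she follows lowers their progeny and keeps her own, so she may climb the list. A useful leaderboard must remove this incentive wherever the list is cut, and it should have an influential agent at every position.

Previous studies of progeny fix the number of winners. Babichenko et al.~\cite{bdt} selected one agent in a forest, where agents may both add and hide edges. Zhang et al.~\cite{zzz21} introduced the model that we use, in which the network is a directed acyclic graph (DAG) and edges can only be hidden. They obtained the ratio $1/2$ for one winner, and stated an upper bound of $1/(1+\ln2)$ under a fairness axiom. Zhao et al.~\cite{zzz23} reached $1/(1+\ln 2)$ for one winner. For up to two winners, they obtained $1/2$ deterministically and about $0.54$ with a lottery. Both papers propose larger numbers of winners as future work.

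A leaderboard needs more than a mechanism for each number of winners. The selected sets must be nested, and a strong first agent should not excuse a weak second one. We therefore compare the agent at position $k$ with the $k$-th largest progeny, separately for each $k$. In the DAG model with hidden edges, our contributions are the following.
\begin{itemize}
\item We give a deterministic incentive-compatible ranking of all agents with ratio $1/2$ at every position. This is optimal at each position among deterministic mechanisms with a positive ratio at the earlier positions. We also show that an incentive-compatible ranking of all $n$ agents cannot be approximately sorted: it must sometimes put an agent ahead of one with $\lfloor\sqrt n\rfloor$ times her progeny.
\item For lotteries that may leave positions vacant, we obtain the ratio $1/(1+\ln2)\approx0.59$ at every position. This is optimal when the first position is assigned \emph{locally}, a strengthening of fairness.
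\item Fairness alone does not imply that bound. We give a fair incentive-compatible mechanism for one winner with ratio above $0.59065$, whereas $1/(1+\ln2)<0.59062$. This disproves Theorem~3 of~\cite{zzz21} and the optimality claim derived from it in Corollary~1 of~\cite{zzz23}. We use the mechanism to exceed $1/(1+\ln 2)$ at all positions at once, by a margin of order $10^{-5}/k^2$ at position $k$.
\end{itemize}

\subsection{Other Related Work}
Incentive-compatible selection by in-degree was introduced by Alon et al.~\cite{afpt} and Holzman and Moulin~\cite{hm}. Fischer and Klimm~\cite{fk} found the optimal ratio for one winner, and Bjelde et al.~\cite{bfk} studied several winners. In multiwinner voting, nestedness of the winning sets is known as committee monotonicity~\cite{efss}.

Incentives in ranking have been studied for other inputs and objectives. Altman and Tennenholtz~\cite{at} treated ranking systems on graphs axiomatically. When agents submit rankings of each other, Kahng et al.~\cite{kahng} gave randomized rules under which nobody affects her own position, and Cembrano et al.~\cite{cfk} studied the axioms that deterministic rules of this kind can satisfy. These works give no guarantee for progeny.

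We build most directly on the $k$-influential sets of~\cite{zzz23}, and on the idea in~\cite{zzz21,zzz23} of favoring their lowest members. Our deterministic mechanism uses the classical decoding of a Lehmer code, or inversion table~\cite{knuth}. The weights in our first lottery extend the logarithmic weights of~\cite{bdt,zzz23}. We compare lotteries by stochastic dominance, as is usual in random assignment~\cite{bm}.

\section{Preliminaries}
A network is a DAG $G=(N,E)$ with $N=\{1,\dots,n\}$, where $(i,j)\in E$ means that $i$ follows $j$. Let $P(i,G)$ be the set of agents with a path to $i$, including $i$, and call $p(i,G)=|P(i,G)|$ her \emph{progeny}. We omit $G$ when it is clear. Write $i\succ j$ if $p(i)>p(j)$, or if $p(i)=p(j)$ and $i>j$. The words \emph{higher} and \emph{lower} refer to this order. List the agents as $i_1^*\succ\dots\succ i_n^*$ and put $p_k^*=p(i_k^*)$.

An \emph{$i$-hiding} of $G$ is a graph obtained by deleting any subset of the out-edges of $i$, possibly the empty one. Deleting all of them gives $G^{-i}$.

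\begin{definition}
A ranking assigns some of the agents to distinct positions in $\{1,\dots,n\}$. It is complete if it assigns all of them. A ranking mechanism maps each DAG to a probability distribution on rankings. It is deterministic if this distribution is always a single ranking.
\end{definition}

Let $x_{ik}(G)$ be the probability that $i$ gets position $k$. By the Birkhoff--von Neumann theorem~\cite{birkhoff} in its substochastic form, every nonnegative matrix whose row and column sums are at most $1$ arises from a distribution on rankings. Hence we may specify a mechanism by such matrices.

\begin{definition}
A ranking mechanism is incentive-compatible (IC) if, for every $G$, every agent $i$, every $i$-hiding $G'$ and every $k$,
\[ \sum_{\ell\le k}x_{i\ell}(G)\ \ge\ \sum_{\ell\le k}x_{i\ell}(G'). \]
It is $\alpha$-optimal at position $k$ if $\sum_i x_{ik}(G)\,p(i,G)\ge\alpha\, p_k^*(G)$ for every DAG $G$ with at least $k$ agents.
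\end{definition}

Suppose that an IC mechanism is $\alpha$-optimal at positions $1,\dots,k$. Taking the occupants of these positions gives an IC and $\alpha$-optimal $k$-selection mechanism in the sense of~\cite{zzz23}: hiding does not raise the probability of being selected, and the expected total progeny is at least $\alpha(p_1^*+\dots+p_k^*)$. A \emph{1-selection mechanism} is one that uses only position $1$, and we write its probabilities as $y_i(G)$.

\begin{definition}
The best rank of agent $i$ is $r(i,G)=1+|\{j: j\succ i\text{ in }G^{-i}\}|$. The $k$-influential set~\cite{zzz23} is $\Sinf_k(G)=\{i: r(i,G)\le k\}$.
\end{definition}

The structure of $\Sinf_k$ becomes complicated as $k$ grows. We will need only the following observations.

\begin{observation}\label{ob:hide}
Let $G'$ be an $i$-hiding of $G$.
\begin{enumerate}
\item[(a)] For every $j$, we have $P(j,G')\subseteq P(j,G)\subseteq P(j,G')\cup P(i,G)$.
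\item[(b)] If $j\preceq i$ in $G$, then $P(j,G')=P(j,G)$ and $r(j,G')\le r(j,G)$. Moreover, $r(i,G')=r(i,G)$.
\end{enumerate}
\end{observation}
\begin{proof}
A path that uses a deleted edge starts in $P(i,G)$, which gives (a). If such a path ends at $j$, then $P(i,G)\subsetneq P(j,G)$ by acyclicity, so $j\succ i$. Thus $P(j)$ is unchanged for $j\preceq i$. For such $j$, the graph $(G')^{-j}$ is a subgraph of $G^{-j}$ in which $j$ has the same progeny, so her best rank does not increase. Finally, $(G')^{-i}=G^{-i}$.
\end{proof}

\begin{observation}\label{ob:half}
We have $r(i_k^*)\le k$. If $r(i)\le k$, then $p(i)\ge p_k^*/2$.
\end{observation}
\begin{proof}
Hiding preserves an agent's own progeny and raises nobody else's, which proves the first claim. If $p_k^*>2p(i)$, then by Observation~\ref{ob:hide}(a) each of $i_1^*,\dots,i_k^*$ has progeny greater than $p(i)$ in $G^{-i}$. Hence $r(i)>k$.
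\end{proof}

\begin{observation}[\cite{zzz21}]\label{ob:chain}
Write $\Sinf_1(G)=\{i_1\succ\dots\succ i_m\}$ and $z_t=p(i_t)$. Then $i_1=i_1^*$, she has no out-edges, and $i_{t+1}\in P(i_t)$ for all $t<m$. Also, $z_1>\dots>z_m\ge z_1/2$.
\end{observation}

Indeed, an agent can overtake $j$ by hiding only if she belongs to $P(j)$, and progeny strictly increases along edges. The last inequality is Observation~\ref{ob:half}.

\section{Rank without Lotteries}
We cannot give every agent her best rank, because many agents may have the same one. Instead, we serve the agents from the lowest to the highest, and let each agent count only the positions that are still free. We include a cutoff $\theta$ for later use.

\begin{framed}
\noindent\textbf{Free Position Mechanism with cutoff $\theta$ ($\theta$-FPM)}

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Given $G$, compute the best rank $r(i,G)$ of every agent. Initially, all positions are free.
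\item Go through the agents with $p(i,G)>\theta$ from the lowest to the highest. Give agent $i$ the $r(i,G)$-th smallest free position, denoted by $\sigma_\theta(i,G)$.
\end{enumerate}
\end{framed}

We write FPM for $0$-FPM, which serves every agent. The next lemma shows that the mechanism is well defined and leaves no gaps.

\begin{lemma}\label{lem:fill}
If exactly $q$ agents have progeny greater than $\theta$, then $\theta$-FPM fills exactly the positions $1,\dots,q$. The occupant of position $k$ belongs to $\Sinf_k(G)$.
\end{lemma}
\begin{proof}
The agents are served in the order $i_q^*,\dots,i_1^*$. When $i_t^*$ is served, $q-t$ positions have been taken, and by induction all of them lie in $\{1,\dots,q\}$. So $t$ positions of this set are free. Since $r(i_t^*)\le t$, she takes one of them. For the second claim, the $r(i)$-th smallest free position is at least $r(i)$.
\end{proof}

\begin{example}\label{ex:path}
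On the path $1\to2\to\dots\to7$, agent $t$ has progeny $t$, and the best ranks are $7,5,3,1,1,1,1$. Agents $1,2,3$ take positions $7,5,3$. Agents $4,5,6,7$ then each take the first free position. The ranking is $(4,5,3,6,2,7,1)$.

A more obvious rule repeatedly takes the lowest unplaced agent who could become the highest unplaced agent by hiding. That rule is not IC. It outputs $(4,5,6,7,2,3,1)$ here, and agent $3$ moves from sixth to third by hiding her edge.
\end{example}

\begin{theorem}\label{thm:ic}
For every fixed $\theta\ge0$, $\theta$-FPM is IC.
\end{theorem}
\begin{proof}
Fix $k$ and an $i$-hiding $G'$ of $G$. If $p(i)\le\theta$, then $i$ is placed in neither graph. So assume $p(i)>\theta$.

During a run, let $f$ count the free positions in $\{1,\dots,k\}$. Initially $f=k$. An agent with best rank $c$ takes one of these positions if and only if $c\le f$. Serving her therefore changes the counter to
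\[ \phi_c(f)=f-\mathbf 1[c\le f]. \]
This update is monotone:
\begin{equation}\label{eq:mono}
f'\le f\ \text{ and }\ c'\le c\quad\Longrightarrow\quad\phi_{c'}(f')\le\phi_c(f).
\end{equation}
This is clear if $f'=f$. If $f'<f$, then $\phi_{c'}(f')\le f'\le f-1\le\phi_c(f)$.

Let $L$ be the set of agents served before $i$ in $G$. By Observation~\ref{ob:hide}(b), the members of $L$ and agent $i$ keep their progeny in $G'$. Hence the members of $L$ are also served before $i$ in $G'$, in the same relative order, and their best ranks there are no larger. Other agents may be served before $i$ in $G'$ as well, but serving them cannot increase the counter. By induction along $L$ and~\eqref{eq:mono}, the counters $f$ in $G$ and $f'$ in $G'$ satisfy $f'\le f$ when $i$ is reached.

If $\sigma_\theta(i,G')\le k$, then $r(i,G)=r(i,G')\le f'\le f$, and so $\sigma_\theta(i,G)\le k$.
\end{proof}

\begin{theorem}\label{thm:half}
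FPM outputs a complete ranking in polynomial time and is $1/2$-optimal at every position.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:fill}, the ranking is complete and the occupant of position $k$ has best rank at most $k$. Observation~\ref{ob:half} gives the ratio. The best ranks are found by computing reachability in the $n$ graphs $G^{-i}$.
\end{proof}

A mechanism could do well at position $k$ by saving the best agent for it and giving up the earlier positions. Without such a sacrifice, no position can be improved deterministically.

\begin{theorem}\label{thm:detupper}
Let $k\ge1$. If a deterministic IC ranking mechanism is $\delta$-optimal at positions $1,\dots,k-1$ for some $0<\delta\le1$, then it is not $\alpha$-optimal at position $k$ for any $\alpha>1/2$.
\end{theorem}
\begin{proof}
Let $G$ consist of $k+1$ disjoint stars, in which the leaves follow the hubs. There are $k-1$ large hubs with progeny greater than $4/\delta$, and two hubs $a,b$ with progeny $2$. The large hubs must occupy the first $k-1$ positions. A ratio above $1/2$ at position $k$ requires $a$ or $b$ to be there, say $a$.

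Now add the edge $(a,b)$, so that $p_k^*=4$. The large hubs must still occupy the first $k-1$ positions. By IC, $a$ is among the first $k$, so she is at position $k$. The ratio there is $2/4$.
\end{proof}

In Example~\ref{ex:path}, the most influential agent is placed behind one with much smaller progeny. Large inversions are unavoidable in complete rankings, even with lotteries. To show this, we use the \emph{broom} $B_{s,t}$ on $n$ agents, for $2\le s\le t\le n$. In it, agents $1,\dots,s-1$ follow $s$, there is a path $s\to s+1\to\dots\to t$, and the other agents are isolated. Thus $p(j)=j$ for $s\le j\le t$, and everyone else has progeny $1$.

\begin{theorem}\label{thm:inv}
Suppose that an IC mechanism always outputs a complete ranking. For every $n\ge4$, there is a DAG on $n$ agents in which, with positive probability, some agent $i$ is placed ahead of an agent $j$ with $p(j)\ge\lfloor\sqrt n\rfloor\, p(i)$.
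\end{theorem}
\begin{proof}
Let $s=\lfloor\sqrt n\rfloor$ and $h=n-s+1$. Take a ranking that has positive probability on $B_{s,n}$, and let $t$ be the last of the $h$ agents $s,\dots,n$ in it. If $t=n$, then $s$ is ahead of $n$, and we are done because $n\ge s^2$.

Otherwise, let $t$ hide her edge. Her position was at least $h$ with positive probability, and by IC this remains true. Agent $t+1$ now has progeny $1$, so only $h-2$ agents other than $t$ have progeny greater than $1$. Hence, with positive probability, an agent with progeny $1$ is ahead of $t$, whose progeny is at least $s$.
\end{proof}

\section{Rank with Lotteries}
We now improve the ratio by randomizing. Like the lotteries of~\cite{zzz21,zzz23}, ours may leave a position vacant. Throughout this section, $\gamma=1/(1+\ln2)$.

\subsection{Utilizing the Cutoffs}
Raising the cutoff removes weak agents from the ranking, but empties its later positions. We let each agent average her position over all cutoffs below her own progeny, which is a range that she cannot change.

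\begin{framed}
\noindent\textbf{Random Cutoff Mechanism (RCM)}

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Given $G$, run $\theta$-FPM for $\theta=0,1,\dots,n-1$.
\item Give position $k$ to agent $i$ with probability
\[ x_{ik}=\frac{\gamma}{p(i)}\,\bigl|\{\theta\in\{0,\dots,p(i)-1\}:\sigma_\theta(i,G)=k\}\bigr|. \]
\end{enumerate}
\end{framed}

\begin{example}
On the path of Example~\ref{ex:path}, position $2$ goes to agent $5$ for $\theta\le3$, to agent $6$ for $\theta=4$, and to agent $7$ for $\theta=5$. RCM gives it to them with probabilities $4\gamma/5$, $\gamma/6$ and $\gamma/7$. The expected progeny there is $6\gamma=\gamma p_2^*$.
\end{example}

\begin{theorem}\label{thm:rcm}
RCM is an IC ranking mechanism. For every $k$, the expected progeny at position $k$ is exactly $\gamma p_k^*$, and any agent placed there has progeny at least $p_k^*/2$.
\end{theorem}
\begin{proof}
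Every row of the matrix sums to $\gamma<1$. Fix a position $k$ and let $M=p_k^*$. By Lemma~\ref{lem:fill}, $\theta$-FPM fills this position if and only if $\theta<M$. By the same lemma and Observation~\ref{ob:half}, its occupant $a_\theta$ satisfies $p(a_\theta)\ge\max\{\theta+1,M/2\}$. This proves the last claim, and also gives
\[ \sum_i x_{ik}=\gamma\sum_{\theta=0}^{M-1}\frac1{p(a_\theta)}\le\gamma\int_0^M\frac{\mathrm dz}{\max\{z,M/2\}}=\gamma(1+\ln2)=1. \]
So the matrix defines a ranking mechanism. The expected progeny at position $k$ is
\[ \sum_i x_{ik}\,p(i)=\gamma\sum_{\theta=0}^{M-1}\frac{p(a_\theta)}{p(a_\theta)}=\gamma M. \]
Finally,
\[ \sum_{\ell\le k}x_{i\ell}=\frac{\gamma}{p(i)}\sum_{\theta=0}^{p(i)-1}\mathbf 1[\sigma_\theta(i,G)\le k]. \]
When $i$ hides edges, $p(i)$ is unchanged, and no indicator increases by Theorem~\ref{thm:ic}.
\end{proof}

\subsection{Limitation of Local Mechanisms}
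Position $1$ of $\theta$-FPM goes to the lowest member of $\Sinf_1$ with progeny above $\theta$. In the notation of Observation~\ref{ob:chain}, RCM therefore gives it to $i_m$ with probability $\gamma$, and to $i_t$ with probability $\gamma(1-z_{t+1}/z_t)$ for $t<m$. The logarithmic mechanism of~\cite{zzz23} with ratio $\gamma$ uses $\gamma\ln(z_t/z_{t+1})$ for the latter. Both rules are local in the following sense.

\begin{definition}
A 1-selection mechanism is local if $y_i(G)=y_i(H)$ whenever $G$ and $H$ have the same agents, $i\in\Sinf_1(G)\cap\Sinf_1(H)$, and both the subgraph induced by $P(i)$ and the set $\Sinf_1\cap P(i)$ are the same in $G$ and $H$. It is fair~\cite{zzz21} if this holds whenever, in addition, $i$ is the highest agent of both graphs.
\end{definition}

The next proof is the argument of Zhang et al.~\cite{zzz21}, with locality in place of fairness. It shows that RCM has the best common ratio for all positions among mechanisms whose first position is assigned locally.

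\begin{theorem}\label{thm:local}
No local 1-selection mechanism is $\alpha$-optimal with $\alpha>\gamma$.
\end{theorem}
\begin{proof}
Let $s\ge3$ and $n=2s-1$. Then $\Sinf_1(B_{s,t})=\{s,\dots,t\}$ for $s\le t\le n$. By locality, for $j\ge s$, the probability $b_j=y_j(B_{s,t})$ is the same for all $t\ge j$. Put $W_t=\sum_{j=s}^t jb_j$. The agents with progeny $1$ contribute at most $1$ in expectation, so $\alpha$-optimality gives $W_t\ge\alpha t-1$. Summing by parts,
\[ 1\ge\sum_{j=s}^n b_j=\frac{W_n}{n}+\sum_{t=s}^{n-1}\frac{W_t}{t(t+1)}\ge\alpha\Bigl(1+\sum_{t=s+1}^{2s-1}\frac1t\Bigr)-\frac1s. \]
Letting $s\to\infty$ gives $\alpha\le\gamma$.
\end{proof}

Fairness and IC give only the inequalities $y_j(B_{s,t})\ge y_j(B_{s,j})$. The proof in~\cite{zzz21} treats equality as the best case, but it is not. For example, give $2/3$ to agent $s$ and, if $t\ge s+2$, give $1/3$ to agent $t-1$. This satisfies the inequalities, and its worst ratio on these brooms tends to $2/3$. The probability $1/3$ can be moved along as the path grows, because its holder would lose it by hiding her edge.

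\subsection{Going beyond Local Mechanisms}
In a general DAG, an agent can hide some edges and keep others, so several agents may be able to claim such a movable bonus. We pay all of them, and show that the extra payments are affordable.

The \emph{pivot} of $G$ is the lowest member of $\Sinf_1(G)$ with progeny at least $\frac89p_1^*(G)$. An agent $i$ is \emph{marked} in $G$ if she is the pivot of some $i$-hiding of $G$. In particular, the pivot of $G$ is marked. Set
\[ \varepsilon=\frac1{700},\qquad C=1+\frac{5\varepsilon}8+(1-\varepsilon)\ln2=1.6930498\ldots \]
Then $1/C>0.59065$, while $\gamma<0.59062$.

\begin{framed}
\noindent\textbf{Pivot Bonus Mechanism (PBM)}

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Given $G$, find $\Sinf_1(G)=\{i_1\succ\dots\succ i_m\}$ and let $z_t=p(i_t)$.
\item Select agent $i$ with probability $y_i=w_i/C$, where
\[ w_i=\begin{cases}
1+\varepsilon/8, & i=i_m,\\[2pt]
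(1-\varepsilon)\bigl(1-\frac{z_{t+1}}{z_t}\bigr)+\frac\varepsilon2\,\mathbf 1[i\text{ is marked}], & i=i_t,\ t<m,\\[2pt]
0, & i\notin\Sinf_1(G).
\end{cases} \]
\end{enumerate}
\end{framed}

To show that these probabilities are valid, we first describe which values of the largest progeny an agent can produce.

\begin{lemma}\label{lem:gap}
Let $1<t\le m$ and let $G'$ be an $i_t$-hiding of $G$. Then $p_1^*(G')=z_1$ or $p_1^*(G')\le2z_{t-1}-z_t$.
\end{lemma}
\begin{proof}
Write $i=i_t$ and $j=i_{t-1}$. The set $P(i)$ is the same in $G$ and $G'$. There are two cases.
\begin{enumerate}
\item Suppose that $i\in P(j,G')$. A path from $j$ to $i_1$ in $G$ avoids $i$ by acyclicity, so it survives in $G'$. Hence $P(i)\subseteq P(i_1,G')$. Observation~\ref{ob:hide}(a) gives $P(i_1,G')=P(i_1,G)$, and thus $p_1^*(G')=z_1$.
\item Suppose that $i\notin P(j,G')$. Let $v$ be the highest agent of $G'$, and let $H=(G')^{-j}$. Since $i\in\Sinf_1(G')$, there is a path from $i$ to $v$ in $G'$. This path avoids $j$. All paths into $i$ also avoid $j$, by acyclicity. Hence $P(i)\subseteq P(v,H)$. Applying Observation~\ref{ob:hide}(a) to $G'$ and $H$, we get
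\[ P(v,G')\subseteq P(v,H)\cup\bigl(P(j,G)\setminus P(i)\bigr). \]
The first set has size at most $z_{t-1}$, because $H$ is a subgraph of $G^{-j}$ and $j$ is the highest agent of $G^{-j}$. The second has size $z_{t-1}-z_t$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:budget}
In every DAG, $\sum_i w_i\le C$.
\end{lemma}
\begin{proof}
For $t<m$, put $g_t=\ln(z_t/z_{t+1})$, so that $\sum_t g_t\le\ln2$. The function $\psi(g)=g-1+e^{-g}$ is nonnegative, increasing and convex for $g\ge0$, and
\[ 1-z_{t+1}/z_t=g_t-\psi(g_t). \]
Let $U$ be the set of indices $t<m$ such that $i_t$ is marked but is not the pivot of $G$. Take $t\in U$ and an $i_t$-hiding $G'$ whose pivot is $i_t$. We have $t>1$, because $i_1$ has no out-edges. By Observation~\ref{ob:hide}(b), agent $i_{t+1}$ belongs to $\Sinf_1(G')$ and keeps her progeny. Therefore
\[ z_{t+1}<\tfrac89\,p_1^*(G')\le z_t. \]
If $p_1^*(G')=z_1$, then $i_t$ would be the pivot of $G$. So Lemma~\ref{lem:gap} gives
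\[ \tfrac98\,z_{t+1}<2z_{t-1}-z_t\le z_{t-1}^2/z_t, \]
and hence $2g_{t-1}+g_t>\ln(9/8)>3\cdot0.039$. By convexity and the inequality $\psi(g)\ge g^2/2-g^3/6$,
\[ \tfrac23\psi(g_{t-1})+\tfrac13\psi(g_t)\ge\psi(0.039)>0.00075. \]
When we sum over $t\in U$, each $\psi(g_t)$ has total coefficient at most $1$. Thus $\sum_t\psi(g_t)\ge0.00075\,|U|$. At most $1+|U|$ agents receive the bonus, so
\[ \sum_iw_i\le1+\frac\varepsilon8+(1-\varepsilon)\bigl(\ln2-0.00075\,|U|\bigr)+\frac\varepsilon2\bigl(1+|U|\bigr)\le C. \]
The last step uses $\varepsilon/2<0.00072<0.00075(1-\varepsilon)$.
\end{proof}

\begin{theorem}\label{thm:pbm}
PBM is an IC, fair and $(1/C)$-optimal 1-selection mechanism.
\end{theorem}
\begin{proof}
The probabilities are valid by Lemma~\ref{lem:budget}. For IC, let $G'$ be an $i$-hiding of $G$ and use Observation~\ref{ob:hide}(b).
\begin{enumerate}
\item If $i\notin\Sinf_1(G)$, then $i\notin\Sinf_1(G')$, and her weight remains $0$.
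\item If $i=i_m$, she already has the largest weight that PBM ever assigns.
\item If $i=i_t$ with $t<m$, then $i_{t+1}$ remains in the 1-influential set with the same progeny. So $i$ is not its lowest member in $G'$, and the member just below her has progeny at least $z_{t+1}$. The first term of her weight does not increase. If she is marked in $G'$, she is marked in $G$, since an $i$-hiding of $G'$ is an $i$-hiding of $G$.
\end{enumerate}

For fairness, note that $i_1$ has no out-edges, so she is marked exactly when she is the pivot. Her weight is thus a function of $z_1,\dots,z_m$. These numbers are determined by $\Sinf_1(G)$ and the subgraph induced by $P(i_1)$.

For the ratio, the weights without the bonuses contribute
\[ \Bigl(1+\frac\varepsilon8\Bigr)z_m+(1-\varepsilon)(z_1-z_m)=(1-\varepsilon)z_1+\frac{9\varepsilon}8z_m \]
to $\sum_iw_i\,p(i)$. If $z_m\ge\frac89z_1$, this is at least $z_1$. Otherwise the pivot is not $i_m$, and her bonus adds at least $\frac\varepsilon2\cdot\frac89z_1$. Since $z_m\ge z_1/2$, the total is then at least
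\[ (1-\varepsilon)z_1+\varepsilon\Bigl(\frac9{16}+\frac49\Bigr)z_1\ge z_1. \]
Dividing by $C$ completes the proof.
\end{proof}

We finally pass this gain to every position, by inserting PBM at a random place in RCM.

\begin{framed}
\noindent\textbf{Random Cutoff with Insertion (RCI)}

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Given $G$, compute the matrix $x$ of RCM and the vector $y$ of PBM.
\item For $j=1,\dots,n$, let $\lambda_j=\frac1{2j(j+1)}$ and define the $n\times n$ matrix
\[ x^{(j)}_{ik}=\begin{cases}x_{ik},&k<j,\\ y_i,&k=j,\\ x_{i,k-1},&k>j.\end{cases} \]
\item Assign positions according to the matrix $\hat x=\bigl(1-\sum_j\lambda_j\bigr)x+\sum_j\lambda_jx^{(j)}$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:rci}
RCI is an IC ranking mechanism. For every $k$, it is $\alpha_k$-optimal at position $k$, where
\[ \alpha_k=\gamma+\frac{1/C-\gamma}{2k(k+1)}>\frac1{1+\ln2}, \]
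and any agent placed there has progeny at least $p_k^*/2$.
\end{theorem}
\begin{proof}
We have $\sum_j\lambda_j<1/2$. Every column of $\hat x$ is a convex combination of $y$ and columns of $x$, so it sums to at most $1$. Since $y_i\le(1+\varepsilon/8)/C<0.6$, row $i$ of $\hat x$ sums to at most $\gamma+y_i/2<1$. Hence $\hat x$ defines a ranking mechanism.

The sum $\sum_{\ell\le k}x^{(j)}_{i\ell}$ equals $\sum_{\ell\le k}x_{i\ell}$ if $k<j$, and $y_i+\sum_{\ell\le k-1}x_{i\ell}$ otherwise. By Theorems~\ref{thm:rcm} and~\ref{thm:pbm}, neither expression increases when $i$ hides edges. So RCI is IC.

Column $k$ of $\hat x$ puts weight $\lambda_k$ on $y$, whose expected progeny is at least $p_1^*/C\ge p_k^*/C$. It puts the remaining weight on columns of $x$ with index at most $k$, whose expected progeny is at least $\gamma p_k^*$. This gives the ratio $\alpha_k$. All these vectors are supported on agents with progeny at least $p_k^*/2$.
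\end{proof}

\section{Discussion}
When agents in a DAG can only hide edges, a complete deterministic ranking has the same optimal ratio as a single deterministic winner, namely $1/2$. For lotteries with vacancies, the ratio $1/(1+\ln2)$ previously known for one winner can be exceeded at all positions together. In particular, the first two positions improve the ratio of about $0.54$ in~\cite{zzz23}. Our correction concerns the upper bound of~\cite{zzz21} and the optimality claim based on it. It does not affect the ratios achieved by the mechanisms of either paper.

We have not determined the optimal ratio for lotteries, even at the first position. It is above $0.59065$ by Theorem~\ref{thm:pbm}. The upper bound $4/5$ of~\cite{bdt} still applies when edges can only be hidden: with two large equal stars, some hub has probability at least $\alpha/2-o(1)$, and she keeps it after following the other hub, so $\alpha\le1-\alpha/4$. We did not optimize the constants of PBM. Its definition ranges over all subsets of an agent's edges, and we make no claim about its running time.

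Two questions are specific to rankings. The margin in Theorem~\ref{thm:rci} tends to zero with $k$, and we do not know whether a single constant above $1/(1+\ln2)$ is attainable at all positions. We also do not know whether a lottery over complete rankings can beat $1/2$ at all positions.

\end{document}
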